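# Hardness of Improving the Multiplicative Weight Update Algorithm for Channel Resolvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far efficient deterministic algorithms can improve the multiplicative weight update (MWU) construction of resolvability codes. Suppose that the likelihood ratios are at most $K$ and that some codebook of size $K$ has zero error. A retuned MWU algorithm reaches $1-\varepsilon$ times the target probability at every output with $\lceil K\ln|\mathcal Y|/h(\varepsilon)\rceil$ codewords, where $h(\varepsilon)=\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)$. For fixed $\varepsilon$, we prove that no polynomial-time algorithm saves a constant fraction of these codewords unless P = NP. For the total variation distance with $\lambda K$ codewords, where $\lambda$ is a fixed integer, the corresponding threshold is $e^{-\lambda}\lambda^\lambda/\lambda!$. For each smaller error, we construct a discrete memoryless channel on which, under the exponential time hypothesis, that error cannot be guaranteed for general input distributions even in time exponential in the block length.

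## I. Introduction

Han and Verdú formulated channel resolvability and solved it by random coding [1]. Takahashi and Watanabe gave a non-random construction based on the MWU algorithm [2], and later extended it to classical-quantum channels [3]. When the likelihood ratios are at most $K$, their construction uses $4K\ln|\mathcal Y|/\varepsilon^2$ codewords. It gives every output at least $1-\varepsilon$ times its target probability, and hence has total variation distance at most $\varepsilon$.

Klein and Young showed that, in a range of parameters, this order is necessary for pointwise guarantees on random instances [4]. However, a non-random construction inspects the channel. One may therefore hope that a better algorithm finds a much smaller codebook whenever one exists. For channel coding, the analogous question was answered by Barman and Fawzi [5].

Several hardness results bear on this question. Set cover gives the factor $\ln|\mathcal Y|$ without any dependence on $\varepsilon$ [6]–[8]. The lower bounds for covering integer programs in [9] correspond to a dependence $1/\varepsilon$. For mixtures with arbitrary weights and $\ell_1$ error $\varepsilon$, Bhaskara, Suresh and Zadimoghaddam showed that a factor of order $\ln(1/\varepsilon)$ is necessary unless P = NP, and obtained $1/\varepsilon^2$ from a planted set cover assumption [10]. The constant $e^{-\lambda}\lambda^\lambda/\lambda!$ is the optimal loss for maximum multi-coverage [11], [12]. These reductions are free to choose the whole matrix, so they do not apply to repeated uses of a fixed channel.

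In this paper, we prove the following lower bounds. All of them hold under the promise that a codebook of size $K$ has zero error, and all accuracy parameters are fixed constants.

- Unless P = NP, the pointwise bound of [2] can be improved in polynomial time by the factor $4h(\varepsilon)/\varepsilon^2\in[2,4]$ and by no larger constant (Lemma 2 and Theorem 8).
- Under the exponential time hypothesis, a total variation distance below $e^{-\lambda}\lambda^\lambda/\lambda!$ cannot be guaranteed with $\lambda K$ codewords in time $2^{O(n)}$ on $n$ uses of a suitable discrete memoryless channel (Theorem 17). The channel depends on $\lambda$ and the error, but not on $n$. The input distribution is general, as in the main theorem of [2].

Along the way, we obtain a single-shot version of the second bound, which is close to [12]. We also replace the planted assumption of [10] by P ≠ NP for constant errors.

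Our reductions start from Feige's construction [6]. For the first bound, we develop a weighted version of the splitter construction of Naor, Schulman and Srinivasan [13]. For the second bound, we embed a set system into product sets by a cover-free family, an idea from DNF minimization [14], [15]. Two further difficulties are specific to resolvability. The product sets must tile a target that does not depend on the unknown solution, and the embedded system occupies only a small part of that target. We solve the first by an exact filling construction and the second by taking a power of the instance.

*Notation:* Logarithms are natural, and $(t)_+=\max\{t,0\}$. Poisson and binomial random variables are written $\mathrm{Poi}(\mu)$ and $\mathrm{Bin}(j,p)$. The indicator of a set $S$ is $\mathbf 1_S$.

## II. Problem formulation of channel resolvability

Let $W$ be a channel between finite sets $\mathcal X$ and $\mathcal Y$. For an input distribution $P$ and a codebook $\mathcal C=(x_1,\dots,x_L)$, put
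$$W_P=\sum_xP(x)W_x,\qquad W_{\mathcal C}=\frac1L\sum_{l=1}^LW_{x_l}.$$
Codewords may repeat and may lie outside the support of $P$. The total variation distance is
$$d_{\rm var}(W_P,W_{\mathcal C})=\sum_y\big(W_P(y)-W_{\mathcal C}(y)\big)_+ .$$
We call $\mathcal C$ *$\varepsilon$-covering* if $W_{\mathcal C}(y)\ge(1-\varepsilon)W_P(y)$ for all $y$.

**Definition 1** (Perfect instance). An *instance* is a triple $(W,P,K)$ such that $W_x(y)\le KW_P(y)$ whenever $P(x)>0$. It is *perfect* if some codebook of size $K$ satisfies $W_{\mathcal C}=W_P$.

The truncation set $\mathrm{supp}(P)\times\mathcal Y$ removes no probability and gives $e^{D_{\max}}\le K$ in the notation of [2]. Thus [2, Lemma 6] produces an $\varepsilon$-covering codebook for every $L\ge4K\ln|\mathcal Y|/\varepsilon^2$.

Algorithms are deterministic and receive instances as tables of rational numbers. Our bounds involve the functions
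$$h(\varepsilon)=\varepsilon+(1-\varepsilon)\ln(1-\varepsilon),\qquad \psi(\lambda)=\mathbb E\big(1-\mathrm{Poi}(\lambda)/\lambda\big)_+ .$$
We have $\varepsilon^2/2\le h(\varepsilon)\le\varepsilon^2$. For integer $\lambda$, a telescoping sum gives $\psi(\lambda)=e^{-\lambda}\lambda^\lambda/\lambda!\sim(2\pi\lambda)^{-1/2}$.

## III. Multiplicative weight update algorithm

In this section, we record what the game of [2] achieves with well-chosen weights. For $x\in\mathrm{supp}(P)$ and $y\in\mathrm{supp}(W_P)$, define
$$m(x,y)=\frac{W_x(y)}{KW_P(y)}\in[0,1],\qquad Z_l(y)=\sum_{l'\le l}m(x_{l'},y).$$
In round $l$, the $\mathcal Y$-player announces weights $w(l,y)\ge0$, and the $\mathcal X$-player chooses $x_l$ maximizing $\sum_yw(l,y)m(x,y)$.

**Lemma 2** (Performance of weight updates). Let $(W,P,K)$ be an instance.

(a) For $\varepsilon\in(0,1)$, the weights $w(l,y)=(1-\varepsilon)^{Z_{l-1}(y)}$ give an $\varepsilon$-covering codebook whenever $L\ge K\ln|\mathcal Y|/h(\varepsilon)$.

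(b) For every $L$, suitable weights give $d_{\rm var}(W_P,W_{\mathcal C})\le\psi(L/K)$.

Both constructions use a number of arithmetic operations and exponentiations polynomial in $L$, $|\mathcal X|$ and $|\mathcal Y|$.

These bounds follow from known methods. Part (a) is Young's analysis of fractional covering [16]. Part (b) combines Freund's binomial weights [17] with the Poisson comparison of [11]. Appendix A contains the proof.

## IV. Single-shot lower bounds

In this section, we show that both parts of Lemma 2 are optimal.

**Definition 3** (Label cover). A label cover instance $G$ consists of a biregular bipartite multigraph with left vertex set $\mathcal V$ and edge set $\mathcal E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in\mathcal E$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. The value $\mathrm{val}(G)$ is the largest fraction of edges satisfied by a labeling. The size is $N=|\mathcal E|+|\Sigma|$.

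We use the following published results.

**Proposition 4** (Hardness of label cover). There are polynomial-time reductions from 3SAT to label cover that send satisfiable formulas to instances of value 1 and have the following properties.

(a) In one reduction, unsatisfiable formulas give $\mathrm{val}(G)\le(\ln N)^{-3}$. This is [8, Corollary 1.4], obtained by parallel repetition of the biregular instances of [18]; see also [7].

(b) For each fixed $\zeta>0$, there is a reduction in which unsatisfiable formulas give $\mathrm{val}(G)\le\zeta$, and $|\Sigma|$ and the degrees are bounded in terms of $\zeta$ [6], [19].

**Definition 5** (Set system). Fix $d\ge2$. Let $\Omega$ be a list of maps $\Sigma\to\mathbb Z_d$ that is *balanced*: for each $\sigma$, the value $\omega(\sigma)$ is uniform when $\omega$ is uniform on $\Omega$. A *block* is a tuple $b=(e_i)_{i\in\mathbb Z_d}$ of edges with a common right endpoint, with repetitions allowed. Write $u_i$ for the left endpoint of $e_i$.

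The universe $\mathcal U$ consists of all pairs $(b,\omega)$. The indexed family $\mathcal F$ consists of the sets
$$S(i,u,a)=\{(b,\omega):u_i=u,\ \omega(\pi_{e_i}(a))=i\},\qquad (i,u,a)\in\mathbb Z_d\times\mathcal V\times\Sigma .$$
We put $K=d|\mathcal V|$.

Call a sum $Z=\sum_{S\in\mathcal F}w_S\mathbf 1_S$ *admissible* if each $w_S$ is either zero or at least 1. We say that $a$ is *used at* $(i,u)$ if $w_{S(i,u,a)}>0$. The mean of $Z$ on a block $b$ is
$$\mu_b=\frac1d\sum_{i,a}w_{S(i,u_i,a)}.$$
The block is *clean* if $\pi_{e_i}(a)\ne\pi_{e_j}(a')$ whenever $i\ne j$, $a$ is used at $(i,u_i)$, and $a'$ is used at $(j,u_j)$. On a clean block, collecting equal terms gives
$$Z(b,\omega)=\sum_{\sigma\in\mathcal J}w_\sigma\mathbf 1[\omega(\sigma)=i_\sigma],\qquad w_\sigma\ge1,\qquad\sum_{\sigma\in\mathcal J}w_\sigma=d\mu_b,\tag{1}$$
for some $\mathcal J\subseteq\Sigma$ and $i_\sigma\in\mathbb Z_d$. In particular, $|\mathcal J|\le d\mu_b$.

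**Lemma 6** (Properties of the set system). Every member of $\mathcal F$ has $|\mathcal U|/K$ elements. If $\mathrm{val}(G)=1$, then $K$ members partition $\mathcal U$. For every admissible $Z$, every $M>0$ and a uniform block $b$,
$$\Pr[\mu_b\le M\text{ and }b\text{ is not clean}]\le d^4M^2\,\mathrm{val}(G).\tag{2}$$

*Proof.* By biregularity, each $u_i$ is uniform on $\mathcal V$. Balance then gives the first claim.

Let $(a_u)$ be the left labels of a labeling that satisfies all edges. If the right endpoint of $b$ has label $\sigma$, then $(b,\omega)$ lies in $S(i,u,a_u)$ exactly when $i=\omega(\sigma)$ and $u=u_i$. This gives the second claim.

For (2), fix $i\ne j$ and label the graph at random. Each left vertex $u$ receives a uniform label among those used at $(i,u)$. Each right vertex draws a uniform incident edge $e'$, with left endpoint $u'$. It receives $\pi_{e'}(a')$ for a uniform $a'$ used at $(j,u')$. An arbitrary label is taken when no label is used.

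For a uniform edge $e$, the pair $(e,e')$ has the distribution of $(e_i,e_j)$. If $\mu_b\le M$, both lists of used labels have at most $dM$ members. If they also violate cleanness, then $e$ is satisfied with probability at least $(dM)^{-2}$. Hence this pair $i,j$ contributes at most $(dM)^2\mathrm{val}(G)$ to (2). Summing over pairs finishes the proof. ∎

We regard $\mathcal F$ as a channel with $\mathcal X=\mathcal F$, $\mathcal Y=\mathcal U$, and $W_S$ uniform on $S$. Let $Q$ be uniform on $\mathcal U$. For any codebook of size $L\le\lambda K$, the function
$$Z=\lambda\frac{W_{\mathcal C}}Q=\frac{\lambda K}L\sum_{l=1}^L\mathbf 1_{S_l}\tag{3}$$
is admissible and has mean $\lambda$.

A code construction algorithm now yields the following *test* for $G$. Use linear programming to find $P$ with $W_P=Q$, and reject if there is none. Otherwise run the algorithm on $(W,P,K)$ up to its time bound, and accept if its output has the required size and accuracy. If $\mathrm{val}(G)=1$, the instance is perfect and the test accepts. To prove hardness, it therefore suffices to show that no required codebook exists when $\mathrm{val}(G)$ is small.

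For the pointwise bound, we need a short list $\Omega$ on which every sum (1) is somewhere well below its mean. The next lemma is proved in Appendix B.

**Lemma 7** (Short list with small sums). Fix $d\ge2$ and a rational $\beta\in(0,1)$. Let $\kappa$ be the relative entropy of $\mathrm{Bernoulli}(\beta/d)$ with respect to $\mathrm{Bernoulli}(1/d)$. For large $t$ and $|\Sigma|\le2^{t^3}$, one can construct, in time polynomial in $|\Sigma|$ and $e^{t^2}$, a balanced list $\Omega$ with
$$\ln|\Omega|\le\kappa t^2+O(t\ln t)$$
and the following property. For every $\mathcal J\subseteq\Sigma$ with $|\mathcal J|\le t^2$, all $i_\sigma\in\mathbb Z_d$ and all $w_\sigma\ge0$, some $\omega\in\Omega$ satisfies
$$\sum_{\sigma\in\mathcal J}w_\sigma\mathbf 1[\omega(\sigma)=i_\sigma]\le\frac\beta d\sum_{\sigma\in\mathcal J}w_\sigma .\tag{4}$$

**Theorem 8** (Single-shot bound for pointwise covering). Fix a rational $\varepsilon\in(0,1)$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for every perfect instance with $|\mathcal Y|$ sufficiently large, an $\varepsilon$-covering codebook of size
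$$L\le(1-\delta)\frac{K\ln|\mathcal Y|}{h(\varepsilon)}.$$

*Proof.* As $d\to\infty$, we have $d\kappa\to h(1-\beta)$. We can therefore fix $d$ and rationals $\beta,\gamma>0$ such that
$$(1+\gamma)\beta<1-\varepsilon,\qquad(1-\delta)(1+\gamma)^2d\kappa<h(\varepsilon).\tag{5}$$
Take $G$ from Proposition 4(a). Take $\Omega$ from Lemma 7 with $t=\lceil C\sqrt{\ln N}\rceil$, where $C$ is a constant with $C^2\kappa\ge2d/\gamma$. The construction takes polynomial time. For large $N$,
$$\ln|\mathcal U|\le d\ln N+\ln|\Omega|\le(1+\gamma)\kappa t^2.$$
Put $\lambda=t^2/(d(1+\gamma))$. By (5), $\lambda>(1-\delta)\ln|\mathcal U|/h(\varepsilon)$, so we may run the test with size limit $\lambda K$.

Suppose that $\mathrm{val}(G)\le(\ln N)^{-3}$ and $L\le\lambda K$, and define $Z$ by (3). Put $M=(1+\gamma)\lambda=t^2/d$. By Markov's inequality, at least a fraction $\gamma/(1+\gamma)$ of the blocks have $\mu_b\le M$. The right side of (2) is $O(1/\ln N)$, so for large $N$ one of these blocks is clean.

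On that block, (1) holds with $|\mathcal J|\le t^2$. Lemma 7 and (5) give a point with
$$Z(b,\omega)\le\beta\mu_b<(1-\varepsilon)\lambda .$$
Thus $W_{\mathcal C}<(1-\varepsilon)Q$ at this point, and the test rejects. ∎

We turn to the total variation distance. For a fixed integer $\lambda\ge1$, let
$$\varphi(\mu)=\mathbb E(\lambda-\mathrm{Poi}(\mu))_+ .$$
Derivatives of $\varphi$ are expected forward differences of $j\mapsto(\lambda-j)_+$. Hence $\varphi$ is nonincreasing, convex and 1-Lipschitz. Also, $\varphi(\lambda)=\lambda\psi(\lambda)$, and $\varphi(\mu)\to0$ as $\mu\to\infty$.

**Lemma 9** (Poisson lower bound). For each $\eta\in(0,1)$, there are $d$ and $\zeta>0$ with the following property. If $\Omega$ consists of all maps $\Sigma\to\mathbb Z_d$ and $\mathrm{val}(G)\le\zeta$, then every admissible $Z$ satisfies
$$\mathbb E(\lambda-Z)_+\ge\varphi\big((1+\eta)\mathbb EZ\big)-\eta\tag{6}$$
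under the uniform distribution on $\mathcal U$.

*Proof.* Choose $d$ with $1-e^{-(1+\eta)/d}\ge1/d$. On a clean block, the indicators in (1) are independent. They are stochastically dominated by independent variables $N_\sigma\sim\mathrm{Poi}((1+\eta)/d)$.

Since $w_\sigma\ge1$, we can obtain $N_\sigma$ from $N'_\sigma\sim\mathrm{Poi}((1+\eta)w_\sigma/d)$ by keeping each point with probability $1/w_\sigma$, independently for different $\sigma$. Then $\mathbb E[w_\sigma N_\sigma\mid N'_\sigma]=N'_\sigma$. Monotonicity and Jensen's inequality give
$$\mathbb E_\omega(\lambda-Z(b,\omega))_+\ge\mathbb E\Big(\lambda-\sum_\sigma w_\sigma N_\sigma\Big)_+\ge\mathbb E\Big(\lambda-\sum_\sigma N'_\sigma\Big)_+=\varphi((1+\eta)\mu_b).$$

Choose $M$ with $\varphi(M)\le\eta/2$, and put $\zeta=\eta/(2\lambda d^4M^2)$. By (2), the blocks that are not clean contribute at most $\varphi(M)+\lambda d^4M^2\zeta\le\eta$ to $\mathbb E_b\varphi((1+\eta)\mu_b)$. Convexity of $\varphi$ now gives (6). ∎

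**Theorem 10** (Single-shot bound for total variation). Fix an integer $\lambda\ge1$ and a rational $\varepsilon<\psi(\lambda)$. Unless P = NP, no polynomial-time algorithm finds, for every perfect instance, a codebook with $L\le\lambda K$ and $d_{\rm var}(W_P,W_{\mathcal C})\le\varepsilon$.

*Proof.* Use Proposition 4(b) and Lemma 9. For an unsatisfiable formula, (3) and (6) give
$$\lambda\,d_{\rm var}(Q,W_{\mathcal C})\ge\lambda\psi(\lambda)-(\lambda+1)\eta .$$
For small $\eta$, this exceeds $\lambda\varepsilon$, and the test rejects. ∎

The order $\lambda^{-1/2}$ persists when codewords may have unequal probabilities, which is the setting of [10].

**Proposition 11** (Arbitrary weights). Fix an integer $\lambda\ge1$. Unless P = NP, no polynomial-time algorithm finds, for every perfect instance, a vector $v\ge0$ with at most $\lambda K$ nonzero entries and $\|\sum_xv_xW_x-W_P\|_1\le1/(16\sqrt\lambda)$.

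*Proof.* Take $d=2$, let $\Omega$ consist of all maps, and use Proposition 4(b) with $\zeta=1/(256\lambda^2)$. Suppose that $\mathrm{val}(G)\le\zeta$. Apply Markov's inequality and (2), with $M=2\lambda$, to $\sum_{S:v_S>0}\mathbf 1_S$. At least a quarter of the blocks are clean and have $|\mathcal J|\le4\lambda$.

On such a block, $\sum_Sv_SW_S/Q$ has the form $\mu+\sum_{\sigma\in\mathcal J}\pm a_\sigma$. Here the signs are independent and uniform, $a_\sigma\ge0$, and $\sum a_\sigma=\mu$. Khintchine's inequality [20] gives
$$\mathbb E\Big|\sum_\sigma\pm a_\sigma\Big|\ge\frac{\|a\|_2}{\sqrt2}\ge\frac\mu{\sqrt{8\lambda}}.$$
By symmetry of the signs, the mean absolute deviation from 1 on the block is at least
$$\max\Big\{|\mu-1|,\frac\mu{\sqrt{8\lambda}}\Big\}\ge\frac1{1+\sqrt{8\lambda}}>\frac1{4\sqrt\lambda}.$$
Averaging over blocks shows that the test rejects. ∎

**Remark 12** (Unconditional examples). Let $G$ have one vertex on each side, $\mathcal E=\Sigma=\mathbb Z_p$, and $\pi_e(a)=a+e$. Then $\mathrm{val}(G)=1/p$. Every point of $\mathcal U$ lies in exactly $p$ sets, so the uniform $P$ satisfies $W_P=Q$. For large $p$, the proofs above show that the codebooks requested in Theorems 8 and 10 do not exist for these instances. Thus, without the promise of perfectness, the constants in Lemma 2 are optimal with no complexity assumption.

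## V. Embedding into a memoryless channel

In this section, we place a set system inside the output space of a fixed channel.

**Definition 13** (Bounded set system). An indexed family $\mathcal F$ of nonempty sets with union $\mathcal U$ is *$\Delta$-bounded* if each member has at most $\Delta$ elements and meets at most $\Delta$ members, including itself.

**Definition 14** (Channel). For integers $\Delta,k\ge1$ and $\eta\in(0,1)$, put
$$D=k\Delta^2,\qquad q=\lceil4D/\eta\rceil,\qquad s=q^D.$$
The output alphabet $\mathcal Y$ is the disjoint union of $\mathbb Z_q$, a set of *slots* $\{o_0,\dots,o_\Delta\}$, and sets $R_\tau,R'_\tau$ of size $s-1$ for $\tau\in\mathbb Z_q$. Each input is a subset of $\mathcal Y$, and the output is uniform on that subset.

- The *horizontal* inputs are the singletons of $\mathbb Z_q$ and the whole set $\mathbb Z_q$, which we call a *star*.
- The *vertical* inputs are $\{o_j\}$ and $R_\tau\cup\{o_j\}$ for $0\le j\le\Delta$, and $R'_\tau\cup\{o_j\}$ for $1\le j\le\Delta$.

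Note that $R'_\tau\cup\{o_0\}$ is not an input. A codeword of this memoryless channel is a product of inputs, which we call a *box*. Its output distribution is uniform on the box. Given a set $\mathcal A$ of output sequences, a box $B$ is *thin* if $|B\cap\mathcal A|\le\eta|B|$. It is *full* if $B\subseteq\mathcal A$ and $|B|=s$.

**Lemma 15** (Embedding). Fix $\Delta,k,\eta$. From a $\Delta$-bounded system, one can compute in polynomial time a length $n_0=O(|\mathcal F|^{1/k})$, a set $\mathcal A\subseteq\mathcal Y^{n_0}$ containing a copy of $\mathcal U$, and the list of full boxes, such that:

(a) $|\mathcal U|/|\mathcal A|\ge\rho_0:=1/(\Delta s(s+\Delta))$.

(b) If some members of $\mathcal F$ partition $\mathcal U$, then some full boxes partition $\mathcal A$.

(c) Every box that is not thin has size at most $s$. Every full box meets $\mathcal U$ in the empty set or in a member of $\mathcal F$.

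*Proof.* We first choose coordinates. Take a prime $p\ge\max\{k\Delta,|\mathcal F|^{1/k}\}$ with $p=O(|\mathcal F|^{1/k})$. Assign distinct polynomials of degree less than $k$ over $\mathbb F_p$ to the members of $\mathcal F$. Let $T_S$ be the graph of the polynomial of $S$ over $k\Delta$ fixed evaluation points. These graphs lie in a set $\mathcal I$ of size $k\Delta p$. Two of them share fewer than $k$ points, so
$$\text{no }T_S\text{ is contained in a union of at most }\Delta\text{ others.}\tag{7}$$
We use horizontal coordinates indexed by $\mathcal I$, a further $D$ horizontal padding coordinates, and one last vertical coordinate.

Let $N_S$ be the union of $T_{S'}$ over all $S'$ meeting $S$. Define a horizontal box $\hat S$ with value 1 on $T_S$, with stars on $N_S\setminus T_S$ and on the first $D-|N_S\setminus T_S|\ge1$ padding coordinates, and with value 0 elsewhere. Then $|\hat S|=s$. If $S\cap S'=\emptyset$, then (7) gives a coordinate that is 1 in $\hat S'$ and 0 in $\hat S$. Hence
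$$S\cap S'=\emptyset\ \Longrightarrow\ \hat S\cap\hat S'=\emptyset.\tag{8}$$

For $y\in\mathcal U$, let $\iota(y)$ be the indicator vector of $\bigcup_{S\ni y}T_S$ on $\mathcal I$. At most $\Delta\le q$ elements belong to exactly the same members of $\mathcal F$. We distinguish them by the first padding coordinate and set the other padding coordinates to 0. By (7),
$$\iota(y)\in\hat S\iff y\in S,\tag{9}$$
and so $\iota$ is injective.

Next we define $\mathcal A$. Color $\mathcal F$ greedily with colors $j(S)\in\{1,\dots,\Delta\}$ so that intersecting members have different colors. Let $\mathcal H=\bigcup_S\hat S$. For $g\in\mathcal H$, let $\tau(g)\in\mathbb Z_q$ be the sum of its coordinates. Put $R(g)=R'_{\tau(g)}$ if $g\in\iota(\mathcal U)$, and $R(g)=R_{\tau(g)}$ otherwise. Define
$$\mathcal A=\bigcup_{g\in\mathcal H}\{g\}\times\Big(R(g)\cup\{o_0\}\cup\{o_{j(S)}:g\in\hat S\}\Big),$$
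and identify $y\in\mathcal U$ with $(\iota(y),o_0)$. Since $|\mathcal A|\le|\mathcal F|s(s+\Delta)$ and $|\mathcal U|\ge|\mathcal F|/\Delta$, we get (a).

For (b), call the members of the partition *chosen*. Use the box $\hat S\times\{o_0\}$ for each chosen $S$, and the box $\hat S\times\{o_{j(S)}\}$ for every other $S$. These boxes are disjoint by (8). Above each $g\in\mathcal H$, exactly one slot of $\mathcal A$ remains uncovered:

- If $g\in\hat S$ for a chosen $S$, the slot is $o_{j(S)}\ne o_0$.
- Otherwise the slot is $o_0$, and (9) shows that $g\notin\iota(\mathcal U)$.

In both cases, the union of $R(g)$ and this slot is an input. Its product with $\{g\}$ is a full box, and these boxes complete the partition.

For (c), a box that uses the wrong kind of input in some coordinate misses $\mathcal A$. Any other box is $B=C\times V$, with $C$ horizontal and $V$ vertical.

*Case $V=\{o_j\}$.* If $C\subseteq\hat S$ for some $S$, then $|B|\le s$. Equality forces $C=\hat S$, and then $B\cap\mathcal U$ is $S$ or empty by (9).

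Suppose instead that $C$ lies in no $\hat S$. Every point of $C\cap\mathcal H$ then has value 0 or 1 at some star of $C$. Indeed, if a point of $C\cap\hat S$ had no such coordinate, every star of $C$ would be a star of $\hat S$, which would give $C\subseteq\hat S$. So if $C$ has at most $2D$ stars, then $|C\cap\mathcal H|/|C|\le4D/q$. If $C$ has more stars, fix $2D+1$ of them. A point of $\mathcal H$ has at most $2D$ nonzero coordinates, so it vanishes at one of these, and $|C\cap\mathcal H|/|C|\le(2D+1)/q$. In both cases, $B$ is thin.

*Case $|V|=s$.* If $C$ has a star, the coordinate sum is uniform on $C$. Then $|B\cap\mathcal A|/|B|\le1/q+1/s\le\eta$, so $B$ is thin. Otherwise $C=\{g\}$ and $|B|=s$. If this box were full and met $\mathcal U$, then $V$ would be $R'_{\tau(g)}\cup\{o_0\}$, which is not an input.

This proves (c). It also shows that every full box has the form $\hat S\times\{o_j\}$ or $\{g\}\times V$ with $g\in\mathcal H$, so full boxes can be listed in polynomial time. ∎

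## VI. Asymptotic result for general input distribution

Lemma 15 alone does not give the desired bound. The set $\mathcal U$ is a small part of $\mathcal A$, and a codebook can use boxes that are not full. In this section, we remove both problems by passing to $\mathcal A^r$. A typical point of $\mathcal A^r$ has many components in $\mathcal U$, while a useful codeword has only a bounded number of factors that are not full.

**Lemma 16** (Poisson lower bound for a power). Let a $\Delta$-bounded system satisfy (6) for all admissible $Z$. Take $\mathcal A$ from Lemma 15 with the same $\eta$, and an integer
$$r\ge\rho_0^{-1}\max\{\eta^{-4},\ s\eta^{-1}\ln(1/\eta)\}.$$
Let $Q$ be uniform on $\mathcal A^r$, and put $K=(|\mathcal A|/s)^r$. Every codebook of block length $rn_0$ and size $L\le\lambda K$ satisfies
$$\lambda\,d_{\rm var}(Q,W_{\mathcal C})\ge\lambda\psi(\lambda)-(\lambda^2+8\lambda+1)\eta .$$

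*Proof.* Write the codewords as $B_l=B_{l,1}\times\dots\times B_{l,r}$, and let $\mathbb E$ denote expectation under $Q$. On $\mathcal A^r$,
$$\lambda\frac{W_{\mathcal C}}Q=\sum_lz_l,\qquad z_l=\frac{\lambda K}L\frac{s^r}{|B_l|}\mathbf 1_{B_l},\qquad\mathbb Ez_l=\frac\lambda L\frac{|B_l\cap\mathcal A^r|}{|B_l|}.$$

First, discard the codewords that have a thin factor. Their terms have total mean at most $\lambda\eta$. Next, discard those with $|B_l\cap\mathcal A^r|\le\eta s^r$. Their union has $Q$-probability at most $\lambda\eta$. The sum $Z$ of the remaining terms therefore satisfies $\mathbb EZ\le\lambda$ and
$$\lambda\,d_{\rm var}(Q,W_{\mathcal C})\ge\mathbb E(\lambda-Z)_+-(\lambda+\lambda^2)\eta.\tag{10}$$

By Lemma 15(c), each remaining $z_l$ has coefficient at least 1. Each of its factors meets $\mathcal A$ in at most $s$ points, and in at most $s-1$ points if it is not full. Thus at most $s\ln(1/\eta)$ of its factors are not full. Let $Z^{(j)}$ be the sum of the remaining terms whose $j$th factor is full. Then
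$$\sum_{j=1}^r\mathbb E\big(Z-Z^{(j)}\big)\le\lambda s\ln(1/\eta).\tag{11}$$

Now draw $J$ uniformly from $\{1,\dots,r\}$, and draw $Y$ from $Q$ conditioned on $Y_J\in\mathcal U$. Write $\mathbb E'$ and $\Pr'$ for this experiment. With $\rho=|\mathcal U|/|\mathcal A|$, the distribution of $Y$ has density
$$\xi(y)=\frac{|\{j:y_j\in\mathcal U\}|}{\rho r}$$
with respect to $Q$. Under $Q$, this density has mean 1 and variance at most $1/(\rho r)\le\eta^4$. Hence $\mathbb E|\xi-1|\le\eta^2$, and Chebyshev's inequality gives $\Pr'[\xi>1+\eta]\le2\eta^2$. Moreover, (11) gives
$$\mathbb E'\big(Z-Z^{(J)}\big)\le\frac{\lambda s\ln(1/\eta)}{\rho r}\le\lambda\eta .$$
Put $\tilde Z=Z^{(J)}\mathbf 1[\xi\le1+\eta]$. These three estimates imply
$$\mathbb E'(\lambda-\tilde Z)_+\le\mathbb E(\lambda-Z)_++4\lambda\eta.\tag{12}$$
We also have $\mathbb E'\tilde Z\le\mathbb E\big[\xi Z\,\mathbf 1[\xi\le1+\eta]\big]\le(1+\eta)\lambda$.

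Finally, condition on $J$ and on all components of $Y$ except $Y_J$. Then $\xi$ is constant and $Y_J$ is uniform on $\mathcal U$. By Lemma 15(c), $\tilde Z$ is an admissible function of $Y_J$. Applying (6) and averaging by Jensen's inequality, we get
$$\mathbb E'(\lambda-\tilde Z)_+\ge\varphi\big((1+\eta)^2\lambda\big)-\eta\ge\lambda\psi(\lambda)-(3\lambda+1)\eta.\tag{13}$$
Combining (10), (12) and (13) proves the lemma. ∎

The exponential time hypothesis [21] implies that 3SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 17** (Hardness on a memoryless channel). Assume the exponential time hypothesis. Fix an integer $\lambda\ge1$, a rational $\varepsilon<\psi(\lambda)$, and $c\ge1$. There is a discrete memoryless channel $W$, depending only on $\lambda,\varepsilon,c$, for which no algorithm performs the following task in time polynomial in $2^{n^c}$ and the input length. Given $n$ and a perfect instance $(W^n,P_n,K)$ with $K\le|\mathcal Y|^n$, find a codebook with
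$$L\le\lambda K,\qquad d_{\rm var}(W_{P_n},W_{\mathcal C})\le\varepsilon .$$

*Proof.* Choose $\eta$ with $(\lambda^2+8\lambda+1)\eta<\lambda(\psi(\lambda)-\varepsilon)$. Given a formula with $\nu$ variables, build the set system of Lemma 9 from Proposition 4(b). Reject if its members do not cover $\mathcal U$. Since $d$, $|\Sigma|$ and the degrees are bounded, the system is $\Delta$-bounded and $|\mathcal F|=O(\nu^\alpha)$. The constants $\Delta$ and $\alpha$ depend only on $\lambda$ and $\varepsilon$.

Take $k=\lceil2\alpha c\rceil$ and the channel of Definition 14. Take $\mathcal A$ from Lemma 15, and a constant $r$ and $K$ from Lemma 16. The block length $n=rn_0$ satisfies $n^c=O(\sqrt\nu)$.

Use linear programming to find a distribution $P$ on full boxes whose output is uniform on $\mathcal A$, and reject if there is none. Let $P_n$ be the $r$-fold product of $P$. Its output is $Q$, and every box in its support has size $s^r$ and lies in $\mathcal A^r$. Thus $(W^n,P_n,K)$ is an instance, and $K\le|\mathcal Y|^n$.

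If the formula is satisfiable, Lemmas 6 and 15(b) give a partition of $\mathcal A$ into full boxes. The linear program is then feasible, and the $r$-fold product of the partition shows that the instance is perfect. If the formula is unsatisfiable, Lemma 16 shows that every codebook of size at most $\lambda K$ has error greater than $\varepsilon$.

Writing the tables, running the supposed algorithm and checking its output would therefore decide satisfiability in time $2^{O(\sqrt\nu)}$. This contradicts the hypothesis. ∎

In contrast, Lemma 2(b) performs the task of Theorem 17 with error $\psi(\lambda)$ in $2^{O(n)}$ operations on every discrete memoryless channel.

## VII. Conclusion

For constant accuracy, and under standard complexity assumptions, we determined the best guarantees that efficient constructions of resolvability codes can give relative to a zero-error codebook. The game of [2] attains them with suitable weights. These results concern the multiplicative overhead in the codebook size and do not change the first-order rate.

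Three problems remain open. The first is whether one channel works in Theorem 17 for all $\lambda$ and $\varepsilon$. The second is whether the logarithmic factor of Theorem 8 is also necessary on a fixed memoryless channel. The third is to treat errors that decrease exponentially in the block length.

## Appendix

### A. Proof of Lemma 2

Put $\lambda=L/K$, so that $Z_L=\lambda W_{\mathcal C}/W_P$. Since $\sum_xP(x)m(x,y)=1/K$, the maximizing input satisfies
$$\sum_yw(l,y)m(x_l,y)\ge\frac1K\sum_yw(l,y).\tag{14}$$

For (a), convexity gives $(1-\varepsilon)^m\le1-\varepsilon m$ for $m\in[0,1]$. By (14), each round multiplies the total weight by at most $e^{-\varepsilon/K}$. If $\lambda h(\varepsilon)\ge\ln|\mathcal Y|$, then
$$(1-\varepsilon)^{Z_L(y)}\le|\mathcal Y|e^{-\varepsilon\lambda}\le(1-\varepsilon)^{(1-\varepsilon)\lambda}.$$
Hence $Z_L(y)\ge(1-\varepsilon)\lambda$ on the support of $W_P$.

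For (b), define the convex nonincreasing functions $\Phi_j(z)=\mathbb E(\lambda-z-\mathrm{Bin}(j,1/K))_+$, and put $\nabla_j(z)=\Phi_j(z)-\Phi_j(z+1)\ge0$. For $m\in[0,1]$,
$$\Phi_j(z+m)\le\Phi_j(z)-m\nabla_j(z),\qquad\Phi_{j+1}(z)=\Phi_j(z)-\nabla_j(z)/K.$$
Use the weights $w(l,y)=W_P(y)\nabla_{L-l}(Z_{l-1}(y))$. By (14), the quantity $\sum_yW_P(y)\Phi_{L-l}(Z_l(y))$ is nonincreasing in $l$. Therefore
$$\lambda\,d_{\rm var}(W_P,W_{\mathcal C})\le\Phi_L(0).$$
At every nonnegative integer, a convex function lies on or above the line through its values at 0 and 1. Replacing a Bernoulli variable by a Poisson variable of the same mean thus cannot decrease its expectation. Doing this $L$ times gives $\Phi_L(0)\le\lambda\psi(\lambda)$. ∎

### B. Proof of Lemma 7

We first handle $t$ symbols from the small set $\mathcal D=\{0,\dots,t^8-1\}$. A *request* is a sequence of $t$ distinct elements of $\mathcal D$, each with a target in $\mathbb Z_d$. A map $\mathcal D\to\mathbb Z_d$ *serves* the request if, for every $j\le t$, it sends at most $\beta j/d$ of the first $j$ elements to their targets.

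A uniformly random map hits exactly $\lfloor\beta t/d\rfloor$ targets with probability at least $e^{-\kappa t-O(\ln t)}$, by Stirling's formula. For such a pattern of hits, subtract $\beta/d$ from each indicator. The total is nonpositive. Hence the cyclic shift that starts just after a maximal partial sum has only nonpositive partial sums; this is the classical cycle lemma. All shifts are equally likely, so a random map serves the request with probability
$$\theta\ge t^{-1}e^{-\kappa t-O(\ln t)}.$$

There are at most $(dt^8)^t$ requests, and each depends on only $t$ values of the map. The method of conditional expectations therefore finds, in time $e^{O(t\ln t)}$, a map serving at least a fraction $\theta$ of any given collection of requests. Repeating this on the unserved requests gives a list $\Omega_0$ that serves them all, with
$$|\Omega_0|\le1+\theta^{-1}t\ln(dt^8)\le e^{\kappa t+O(\ln t)}.$$
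Given nonnegative weights on at most $t$ elements, sort them in decreasing order and pad with elements of weight zero. Summation by parts shows that a map serving this request satisfies (4) for these elements.

Now identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$. The list $\Omega$ contains one map for each choice of

- a modulus $p\le t^8$,
- a division of $\mathcal D$ into $t$ intervals, possibly empty,
- maps $\omega_1,\dots,\omega_t\in\Omega_0$, and
- a shift $a\in\mathbb Z_d$.

The map is $\omega(\sigma)=\omega_j(\sigma\bmod p)+a$, where the $j$th interval contains $\sigma\bmod p$. The shifts make $\Omega$ balanced. Its size is at most $t^8(t^8+1)^t|\Omega_0|^td$, which gives the stated bounds on size and time.

Let $|\mathcal J|\le t^2$. The product of the positive pairwise differences in $\mathcal J$ is less than $2^{t^7}$, so it has fewer than $t^7$ prime factors. For large $t$, there are more than $t^7$ primes below $t^8$. Hence reduction modulo one of them is injective on $\mathcal J$. Divide $\mathcal D$ into $t$ intervals, each containing at most $t$ of the residues. Choose $\omega_j$ to satisfy (4) on the $j$th interval, and take $a=0$. Summing over the intervals gives (4) for $\mathcal J$. ∎
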